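# An approximation scheme for distributionally robust multi-item newsvendor problems with few demand factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk-averse multi-item newsvendor problem with multimodal mean–covariance ambiguity is NP-hard. We study it when the covariance matrix of each mode is a given sum of a matrix of rank at most $k$ and a block-diagonal matrix with blocks of order at most $B$. Each mode is supported on the whole space or on one of its own covariance ellipsoids. For fixed $k$, $B$ and $\delta$, one linear program, of size linear in the numbers of products and modes, solves the problem to accuracy $\delta$ relative to a weighted sum of the demand standard deviations. If the critical ratios stay away from 0 and 1 and the risk level stays away from 0, this is a $(1+\delta)$-approximation of the cost of uncertainty. The running time cannot be made polynomial in $1/\delta$ unless P = NP, even for five factors. We also identify the limit of large assortments, assuming unrestricted supports and uncorrelated product-specific noise that carries a fixed share of each variance. The worst-case cost then reduces to a $k$-dimensional moment problem with Huber losses. For $n$ products of comparable size the relative error is at most of order $n^{-\min\{1/2,\,3/(k+3)\}}$, up to a logarithmic factor, and this exponent is sharp.

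**Mathematics Subject Classification** 90C15 · 90C47 · 68W25

## 1 Introduction

A seller of fashion goods may carry thousands of products whose demands respond to a handful of trends. Hanasusanto, Kuhn, Wallace and Zymler [7] model this situation by a mixture of popularity states, or modes, each known only through its mean, its covariance matrix and a support set. They minimize a combination of the worst-case expected loss and the worst-case conditional value-at-risk (CVaR). They prove that the problem is NP-hard and give an exact semidefinite reformulation of exponential size. They also propose two tractable bounds, based on quadratic decision rules and on a partial expansion of the loss, and assess their accuracy numerically.

The hardness results in [7] allow arbitrary covariance matrices. Demands driven by a few trends are more special: their covariance matrix is a low-rank matrix plus product-specific noise. This suggests asking whether the structure that motivates the model also makes it solvable.

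The answer is not immediate. The noise has full rank and may carry most of the variance, so it cannot be discarded. Moreover, the ambiguity set only makes the noise *uncorrelated* with the trends. It permits arbitrary nonlinear dependence, and the worst-case distribution exploits this.

The literature since Scarf's single-item solution [17] offers several approaches.

- Bertsimas et al. [4] study the complexity of general mean–covariance problems, and Natarajan and Teo [14] derive reformulations over the Boolean quadric polytope. Liu et al. [11] extend the latter approach to the worst-case CVaR newsvendor and propose a correlation-splitting approximation with performance guarantees.
- Tractable models are known when some or all correlations are left unspecified [1, 15].
- Dimensionality reduction projects the demand onto a subspace. The error bounds of Cheramin et al. [6] depend on what is discarded, and optimizing the subspace leads to nonconvex programs [9].
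- Li et al. [10] solve a multi-product model in which all demands depend on one common shock.

To our knowledge, none of these methods attains every prescribed accuracy in polynomial time for factor covariance matrices with noise of full rank.

Our main contributions are the following.

- We give an efficient polynomial-time approximation scheme for the multimodal mean–CVaR model with a fixed number of factors and residual blocks of fixed size (Theorem 3.1). The numbers of products and modes are arbitrary. Supports may be unrestricted or covariance ellipsoids, which are the two choices used in the experiments of [7].
- We derive a counterpart of Scarf's bound for large correlated assortments with unrestricted supports and non-negligible, uncorrelated residual noise (Theorem 4.1). We determine its exact convergence exponent, which changes at three factors. An example shows that the error of quadratic decision rules need not vanish in this limit.
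- We prove that five factors rule out a fully polynomial approximation scheme unless P = NP (Theorem 5.1).

The positive results rest on one observation. Many uncorrelated variables cannot all be predicted from a statistic with few values. Hence a nearly worst-case distribution can be taken to consist of a bounded number of popularity states, within which the residual blocks are independent. In this sense, correlation acts through multimodality.

Decoupling by conditioning is familiar from correlation rounding [3], and treating a few large terms exactly is a standard device, see e.g. [18]. Here the decoupled distribution must in addition satisfy the covariance constraint in the semidefinite order. The constants of our scheme are very large, and we do not propose it as a practical algorithm.

Section 2 sets up the model, and Sect. 3 develops the scheme. Section 4 treats large assortments. Section 5 contains the complexity analysis. The Appendix proves that the exponent of Sect. 4 is sharp.

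**Notation** We write $\|\cdot\|$ for the Euclidean norm, $t^+=\max(t,0)$, and $\preceq$ for the semidefinite order. Probability spaces are atomless and are enlarged when necessary.

## 2 Newsvendor problem with factor-structured modes

### 2.1 Distributionally robust model

Product $i=1,\dots,n$ has wholesale price $c_i$, retail price $v_i$, salvage price $g_i$ and stock-out cost $b_i\ge0$, where $g_i<c_i<v_i$. Put $h_i=v_i+b_i-g_i$ and $\alpha_i=(c_i-g_i)/h_i$, so that $1-\alpha_i$ is the critical ratio. For an order $x\in\mathbb R^n_+$ and a demand $\xi$, the loss in [7] is $L(x,\xi)=\sum_i\ell_i(x_i,\xi_i)$, where

$$\ell_i(x_i,\xi_i)=(c_i-v_i)\xi_i+h_i\big[(\xi_i-x_i)^+-\alpha_i(\xi_i-x_i)\big].\tag{1}$$

The function $\ell_i$ is jointly convex. Its slopes in $\xi_i$ are $g_i-v_i$ and $b_i$, so it is $h_i$-Lipschitz in $\xi_i$.

The ambiguity set is $\mathcal P=\sum_{j=1}^m p_j\mathcal P_j$, with known mode probabilities $p_j$. The set $\mathcal P_j$ contains all distributions with mean $\mu_j$ and covariance matrix $\Sigma_j\succ0$ that are supported on

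$$\{\xi:(\xi-\mu_j)^\top\Sigma_j^{-1}(\xi-\mu_j)\le\rho_j^2\},\qquad n\le\rho_j^2\le\infty .$$

For $\lambda\in[0,1]$ and $\epsilon\in(0,1)$, the problem is

$$J^*=\min_{x\ge0}J(x),\qquad J(x)=\lambda\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-CVaR}_\epsilon(L(x,\xi))+(1-\lambda)\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}L(x,\xi).$$

We assume throughout that

$$\Sigma_j=F_jF_j^\top+G_jG_j^\top .\tag{2}$$

Here $F_j$ has $k\ge1$ columns. Up to a reordering of the products, $G_j$ is block diagonal with square blocks of order at most $B$. The matrices $F_j$ and $G_j$ are part of the rational input. The case $B=1$ is the classical factor model, and larger blocks can represent variants of one article.

Let $\sigma_{ji}$ be the standard deviation of product $i$ in mode $j$, and define

$$S_j=\sum_ih_i\sigma_{ji},\qquad \bar S=\Big(1-\lambda+\frac\lambda\epsilon\Big)\sum_jp_jS_j,\qquad J_0=\sum_jp_j(c-v)^\top\mu_j .$$

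The number $J_0$ is the expected loss of a seller who always orders exactly the demand. We call $J^*-J_0$ the *cost of uncertainty*.

### 2.2 Worst-case expectations in latent coordinates

For $\Theta=\{0,1\}$ or $\Theta=\{1\}$, let

$$W_j^\Theta(x,\beta)=\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}\max_{\theta\in\Theta}\theta\,(L(x,\xi)-\beta).$$

By [7, Eq. (8)],

$$J(x)=\inf_\beta\Big\{\lambda\beta+\sum_jp_j\Big[\frac\lambda\epsilon W_j^{\{0,1\}}(x,\beta)+(1-\lambda)W_j^{\{1\}}(x,0)\Big]\Big\}.\tag{3}$$

It therefore suffices to approximate each $W_j^\Theta$ uniformly in $(x,\beta)$. When a mode and $\Theta$ are fixed, we drop both from the notation.

Let $A=[F\ \ G]$, so that $\Sigma=AA^\top$ and row $i$ of $A$ has norm $\sigma_i$. Let $\mathcal U$ be the set of random vectors $u=(\eta,\zeta)\in\mathbb R^k\times\mathbb R^n$ with

$$\mathbb Eu=0,\qquad \mathbb Euu^\top\preceq I,\qquad\|u\|\le\rho\ \text{ almost surely}.$$

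**Lemma 2.1** *For every convex Lipschitz function $\Psi$, the worst-case expectation of $\Psi(\xi)$ in the mode equals $\sup_{u\in\mathcal U}\mathbb E\Psi(\mu+Au)$.*

*Proof* If $\xi$ is admissible, then $u=A^\top\Sigma^{-1}(\xi-\mu)$ belongs to $\mathcal U$ and $\xi=\mu+Au$.

Conversely, let $u\in\mathcal U$ and $y=\Sigma^{-1/2}Au$. Then $y$ is centered, $\mathbb Eyy^\top\preceq I$ and $\|y\|\le\rho$. We must raise its covariance matrix to $I$ without lowering $\mathbb E\Psi(\mu+\Sigma^{1/2}y)$. For $\rho=\infty$, add independent centered Gaussian noise.

For $\rho<\infty$, consider the laws with these three properties and with an objective value at least as large. They form a weakly compact set, so one of them maximizes $\mathbb E\|y\|^2$. Suppose that $\mathbb Eyy^\top\ne I$ for this law. Then $\mathbb E\|y\|^2<n\le\rho^2$. Hence there is a short vector $a\ne0$ such that $aa^\top\preceq I-\mathbb Eyy^\top$ and the event $\{\|y\|\le\rho-\|a\|\}$ has positive probability. Adding $\pm a$ with a fair independent sign on this event contradicts maximality. □

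We also need the following form of Bessel's inequality.

**Lemma 2.2** *Let $\mathbb E\zeta\zeta^\top\preceq I$, and let $\Pi$ be the orthogonal projection of $L^2$ onto a subspace of dimension $D$. Then $\sum_i\mathbb E(\Pi\zeta_i)^2\le D$. Consequently, if all $y_i$ lie in this subspace, then $\sum_i\mathbb Ey_i\zeta_i\le(D\sum_i\mathbb Ey_i^2)^{1/2}$.*

*Proof* If $\mathbb Ey^2=1$, then $\mathbb E[y\,a^\top\zeta]\le1$ for every unit vector $a$. Thus $\sum_i(\mathbb Ey\zeta_i)^2\le1$. Summing over an orthonormal basis of the subspace gives the first claim. The second follows from the Cauchy–Schwarz inequality. □

## 3 Approximation scheme

### 3.1 A linear program over popularity states

Fix a mode and a number $\delta\le1/10$ such that $1/\delta$ is an integer. Set

$$M=2(1+1/\delta)\big(1+(2k^2/\delta^2)^k\big),\qquad K=18B^2M/\delta^6 .$$

Call a block *heavy* if it contains one of the $K$ products with the largest $h_i\sigma_i$. If $n\le K$, all blocks are heavy. The other blocks and their products are *light*. Each light product satisfies $h_i\sigma_i\le S/K$.

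Split $u$ into $(u_0,u_1,\dots,u_N)$. The *core* $u_0$ consists of $\eta$ and the coordinates of the heavy blocks, and $u_1,\dots,u_N$ belong to the light blocks. Their dimensions satisfy $d_0\le k+BK$ and $d_l\le B$ for $l\ge1$. A heavy demand is a function of $u_0$. A light demand in block $l$ has the form $\mu_i+f_i^\top\eta+s_i^\top u_l$, where $\|f_i\|,\|s_i\|\le\sigma_i$.

Define the grids

$$\Gamma_l=\{a\in(\delta/d_l)\mathbb Z^{d_l}:\|a\|\le3d_l/\delta\},\qquad l=0,\dots,N .$$

A *state* is a pair $t=(\theta,u_0)\in\Theta\times\Gamma_0$. Let $\widehat W(x,\beta)$ be the maximum of $\mathbb E[\theta(L(x,\mu+Au)-\beta)]$ over all laws of $(\theta,u)$ on $\Theta\times\Gamma_0\times\dots\times\Gamma_N$ that satisfy

$$\mathbb Eu_0=0,\qquad\mathbb E[u_l\mid t]=0\quad(l\ge1),\tag{4a}$$

$$\mathbb E(a^\top u_l)^2\le(1+\delta)\|a\|^2\quad(a\in\Gamma_l,\ l\ge0),\tag{4b}$$

$$\|u_0\|^2+\sum_{l\ge1}\mathbb E\big[\|u_l\|^2\mid t\big]\le(1+10\delta)\rho^2 .\tag{4c}$$

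The objective and the constraints depend only on the numbers $\pi_t=\mathbb P(t)$ and $\nu_{tla}=\mathbb P(t,u_l=a)$. They are linear in these numbers once the conditional constraints are multiplied by $\pi_t$.

Conversely, consider any nonnegative numbers with $\sum_t\pi_t=1$ and $\sum_a\nu_{tla}=\pi_t$. They arise from a law under which the light blocks are independent given the state. Thus $\widehat W$ is the value of a linear program of size linear in $n$. The program is feasible, since $u=0$ satisfies (4).

### 3.2 Error analysis

**Lemma 3.1** *For all $x$ and $\beta$ we have $W(x,\beta)\le\widehat W(x,\beta)+11\delta S$.*

*Proof* Let $u\in\mathcal U$, and let $\theta\in\Theta$ maximize $\theta(L(x,\mu+Au)-\beta)$ pointwise. We construct a feasible law with nearly the same objective value.

*Step 1: a statistic with few values.* Divide $[-k/\delta,k/\delta]^k$ into cubes of side $\delta/k$, and treat its complement as one more cell. Let $T$ record $\theta$, the cell containing $\eta$, and the integer $\lfloor\|u_0\|^2/(\delta\rho^2)\rfloor$. Then $T$ takes at most $M$ values.

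Let $\hat\eta$ be the center of the cube containing $\eta$, and let $\hat\eta=0$ on the outer cell. Since $\mathbb E\|\eta\|^2\le k$, we have $\mathbb E\|\eta-\hat\eta\|\le2\delta$. For $l\ge1$ put $m_l=\mathbb E[u_l\mid T]$. Lemma 2.2 gives

$$\sum_{l\ge1}\mathbb E\|m_l\|^2\le M.\tag{5}$$

*Step 2: resampling.* For $l\ge0$ let $\bar u_l=u_l\mathbf 1\{\|u_l\|\le d_l/\delta\}$. Then $\mathbb E\|u_l-\bar u_l\|\le\delta$. Put $y_0=\bar u_0-\mathbb E\bar u_0$. For $l\ge1$, draw $y_l$ from the conditional law of $\bar u_l-\mathbb E[\bar u_l\mid T]$ given $T$, conditionally independently of everything else.

Obtain $u_l'$ by rounding the coordinates of $y_l$ independently and without bias to adjacent multiples of $\delta/d_l$. Then $\|u_l'-y_l\|\le\delta$ and $u_l'\in\Gamma_l$.

*Step 3: feasibility of $(\theta,u')$.* We have $\mathbb Eu_0'=0$ and $\mathbb E[u_l'\mid T,u_0']=0$ for $l\ge1$, which implies (4a). Truncating and centering a vector do not increase its second-moment matrix, and rounding adds at most $\delta I$. This proves (4b).

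Suppose that $\rho<\infty$. The statistic $T$ determines $\|u_0\|^2$ to within $\delta\rho^2$, so

$$\|u_0\|^2+\sum_{l\ge1}\mathbb E[\|u_l\|^2\mid T]\le(1+\delta)\rho^2 .$$

Since $\|u_0'\|\le\|u_0\|+2\delta$, replacing the core adds at most $8\delta\rho^2$ to the left side. Replacing the light blocks adds at most $\delta^2n\le\delta\rho^2$. Conditioning on $(\theta,u_0')$ gives (4c).

*Step 4: the objective.* We have $\mathbb E\|u_0-u_0'\|\le3\delta$. Hence the term $\mathbb E[\theta\ell_i]$ of a heavy product changes by at most $3\delta h_i\sigma_i$. For a product in the light block $l$, make the following replacements in turn.

1. Replace $\eta$ by $\hat\eta$. The change is at most $2\delta h_i\sigma_i$.
2. Replace $u_l$ by $\bar u_l-\mathbb E[\bar u_l\mid T]$. The change is at most $(2\delta+\mathbb E\|m_l\|)h_i\sigma_i$.
3. Replace this vector by $y_l$. There is no change, because $\theta$ and $\hat\eta$ are functions of $T$.
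4. Replace $y_l$ by $u_l'$, and $\hat\eta$ by the factor part of $u_0'$. The change is at most $6\delta h_i\sigma_i$.

Write $l(i)$ for the block of product $i$. By (5) and the Cauchy–Schwarz inequality,

$$\sum_{i\text{ light}}h_i\sigma_i\,\mathbb E\|m_{l(i)}\|\le(S^2/K)^{1/2}(BM)^{1/2}\le\delta S .$$

The total change is therefore at most $11\delta S$. Lemma 2.1 completes the proof. □

**Lemma 3.2** *For all $x$ and $\beta$ we have $\widehat W(x,\beta)\le W(x,\beta)+15\delta S$.*

*Proof* Take an optimal law under which the light blocks are independent given the state. By (4a), the vectors $u_0,\dots,u_N$ are centered and mutually uncorrelated.

Let $e$ be a unit eigenvector of $\mathbb Eu_lu_l^\top$ for its largest eigenvalue. Some nonzero $a\in\Gamma_l$ satisfies $\|a-e\|\le\delta$, and hence $(a^\top e)^2\ge(1-\delta^2)\|a\|^2$. By (4b), the eigenvalue is at most $1/(1-\delta)$. Therefore

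$$\mathbb Euu^\top\preceq(1-\delta)^{-1}I\preceq2I .$$

Let $\mathcal B$ be the event $\|u\|^2>(1+11\delta)\rho^2$. It has probability zero if $\rho=\infty$ or $N=0$. Otherwise $\rho^2\ge n\ge K$. Given the state, the variables $\|u_l\|^2$, $l\ge1$, are independent and bounded by $9B^2/\delta^2$. By (4c), their sum has conditional variance at most $18B^2\rho^2/\delta^2$. Chebyshev's inequality and (4c) yield

$$\mathbb P(\mathcal B)\le\frac{18B^2}{\delta^4\rho^2}\le\delta^2 .$$

It follows that $\mathbb E[|a^\top u|\mathbf 1_{\mathcal B}]\le\sqrt2\,\delta$ for every unit vector $a$. Define

$$u''=\frac{u\mathbf 1_{\mathcal B^c}-\mathbb E[u\mathbf 1_{\mathcal B^c}]}{1+8\delta}.$$

The numerator is centered. Its norm is at most $\sqrt{1+11\delta}\,\rho+\sqrt2\,\delta\le(1+8\delta)\rho$, and its second-moment matrix is at most $(1-\delta)^{-1}I$. Thus $u''\in\mathcal U$.

Moreover, $\mathbb E|a^\top(u-u'')|\le10\sqrt2\,\delta\le15\delta$ for every unit vector $a$. Replacing $u$ by $u''$ therefore changes the objective by at most $15\delta S$. □

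### 3.3 The approximation guarantee

We can now state our main result.

**Theorem 3.1** *Let $\delta\in(0,1)$. For every instance of the model in Sect. 2.1 that satisfies (2), there is a linear program with at most $Cmn$ variables and constraints whose optimal value $\widehat J$ and optimal order $\hat x$ satisfy*

$$|\widehat J-J^*|\le\delta\bar S,\qquad J(\hat x)\le J^*+\delta\bar S .$$

*The constant $C$ depends only on $k$, $B$ and $\delta$, and $\log C\le B^{O(1)}(2k/\delta)^{O(k)}$. The program can be constructed and solved in time polynomial in $C$ and the input length.*

*Proof* Apply Sect. 3.1 with accuracy $1/\lceil30/\delta\rceil$, and substitute $\widehat W_j^\Theta$ for $W_j^\Theta$ in (3). By Lemmas 3.1 and 3.2, this changes $J(x)$ by at most $\delta\bar S/2$ for every $x$. Both inequalities follow.

The feasible set of the program defining $\widehat W_j^\Theta$ is a nonempty polytope that does not depend on $(x,\beta)$. Its variables are nonnegative. Each objective coefficient is $\theta$ times a sum of terms $\ell_i(x_i,\cdot)$ evaluated at grid points, minus $\theta\beta$ in the case of $\pi_t$.

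In the dual program, linear functions of the multipliers must dominate these coefficients. Each $\ell_i$ is a maximum of two affine functions of $x_i$, so epigraph variables make the dual constraints linear in $(x,\beta)$ as well. Minimizing jointly over $x$, $\beta$ and all these variables is one linear program.

Finally, for accuracy $\delta$ we have $|\Gamma_l|\le(7d_l^2/\delta^2)^{d_l}$ and $d_0\le B^3(2k/\delta)^{O(k)}$. This gives the size bound. □

**Corollary 3.1** *Fix $k$, $B$ and $a>0$. Consider the instances of Theorem 3.1 with $\epsilon\ge a$ and $a\le\alpha_i\le1-a$ for all $i$. An order with*

$$J(\hat x)-J_0\le(1+\delta)(J^*-J_0)$$

*can be computed in time $f(\delta)$ times a fixed polynomial in the input length, for some function $f$.*

*Proof* Let $\varepsilon$ be a vector of independent fair signs. The law of $\mu_j+\Sigma_j^{1/2}\varepsilon$ lies in $\mathcal P_j$. By symmetry and Khintchine's inequality, it satisfies $\mathbb E|\xi_i-x_i|\ge\sigma_{ji}/\sqrt3$ for every $x_i$. The bracket in (1) is at least $a|\xi_i-x_i|$, and CVaR dominates the mean. Hence $J^*-J_0\ge a^2\bar S/\sqrt3$. Apply Theorem 3.1 with accuracy $a^2\delta/2$. □

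*Remark 3.1* Suppose that every product satisfies $h_i\sigma_i\le S/K$ in every mode. Then $n\ge K$, and the proofs remain valid with no heavy blocks. For such diversified assortments the program has size $mn(2kB/\delta)^{O(k+B)}$, which is polynomial in $1/\delta$.

*Remark 3.2* The additive guarantee uses only that each $\ell_i$ is jointly convex, piecewise linear and $h_i$-Lipschitz in $\xi_i$. Linear constraints on $x$ may also be added. We do not cover general ellipsoids, an explicit constraint $\xi\ge0$, or the interval uncertainty in the moments considered in [7, Sect. 3.1].

## 4 Large assortments

In this section $B=1$ and $\rho=\infty$. We fix a mode and write

$$\xi_i-x_i=t_i(\eta)+s_i\zeta_i,\qquad t_i(\eta)=\mu_i+f_i^\top\eta-x_i,\qquad s_i>0 .$$

For $r>0$, consider the one-sided Huber function [8]

$$\phi_r(t)=\begin{cases}0,&t\le-r,\\(t+r)^2/(4r),&|t|\le r,\\t,&t\ge r.\end{cases}$$

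For $r\in\mathbb R^n_{++}$, obtain $L_r(x,\eta)$ from $L(x,\mu+F\eta)$ by replacing each $t_i(\eta)^+$ with $\phi_{r_i}(t_i(\eta))$. Define

$$H(x,\beta)=\inf_{r>0}\Big\{\sum_i\frac{h_is_i^2}{4r_i}+\sup_\eta\mathbb E\max_{\theta\in\Theta}\theta\,(L_r(x,\eta)-\beta)\Big\}.\tag{6}$$

The supremum is over centered random vectors $\eta\in\mathbb R^k$ with $\mathbb E\eta\eta^\top\preceq I$. For $F=0$ and $\Theta=\{1\}$, formula (6) gives the sum of Scarf's bounds.

We use two standard results.

*Minimax theorem* [2, Chap. 6]. Let $\Phi(r,P)$ be real-valued, convex and continuous in $r$ on a closed convex subset of $\mathbb R^n$, and concave in $P$ on a convex set. If $\Phi(\cdot,P)$ has compact sublevel sets for some $P$, then $\inf_r\sup_P\Phi=\sup_P\inf_r\Phi$.

*Cutting lemma* [5, 12]. Say that a hyperplane *crosses* a set if the set has points strictly on both sides of it. For any finite weighted family of hyperplanes in $\mathbb R^k$ and any $R\ge1$, the space can be partitioned into $O_k(R^k)$ Borel sets, each crossed by at most a fraction $1/R$ of the total weight.

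Put $w_i=h_is_i$. The effective number of products is $\bar n=(\sum_iw_i)^2/\|w\|^2$. It is of order $n$ when the $w_i$ are comparable.

**Theorem 4.1** *Suppose that $B=1$, $\rho=\infty$ and $\|f_i\|\le\gamma s_i$ for all $i$. Then, for all $x$ and $\beta$,*

$$0\le W(x,\beta)-H(x,\beta)\le C_{k,\gamma}\,S\cdot\begin{cases}\bar n^{-1/2},&k\le2,\\\bar n^{-3/(k+3)}\log^{3/2}(2\bar n),&k\ge3.\end{cases}$$

*The exponents are sharp. For every $k$ there are $\gamma,c>0$ and instances with $\Theta=\{1\}$, arbitrarily large $n$ and $\bar n\ge cn$ in which some order satisfies*

$$W-H\ge cS\,n^{-\min\{1/2,\,3/(k+3)\}}.$$

*Proof* The sharpness statement is proved in the Appendix. For a joint law $P$ of $(\eta,\theta)$ with admissible $\eta$, let

$$\Phi(r,P)=\sum_i\frac{h_is_i^2}{4r_i}+\mathbb E[\theta(L_r(x,\eta)-\beta)] .$$

Then $H=\inf_r\sup_P\Phi$. Since $\partial_r\phi_r\le1/4$, we may restrict attention to $r_i\ge s_i$.

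*Step 1: $H\le W$.* The function $\Phi$ is convex in $r$, affine in $P$, and coercive in $r$ when $\theta\equiv1$. By the minimax theorem it suffices to show that $\inf_r\Phi(r,P)\le W$ for each $P$. If $\theta\equiv0$, the infimum is $0\le W$. Otherwise choose $r_i$ so that

$$\mathbb E[\theta(r_i^2-t_i^2)^+]=s_i^2 .$$

Draw the $\zeta_i$ independently given $(\eta,\theta)$ as follows. If $\theta=1$ and $|t_i|<r_i$, let $t_i+s_i\zeta_i=\pm r_i$ with probabilities $(r_i\pm t_i)/(2r_i)$. Otherwise let $\zeta_i=0$.

Each $\zeta_i$ is conditionally centered and has variance one, so $(\eta,\zeta)\in\mathcal U$. On the event $\theta=1$,

$$\mathbb E[(t_i+s_i\zeta_i)^+\mid\eta,\theta]=\phi_{r_i}(t_i)+\frac{(r_i^2-t_i^2)^+}{4r_i}.$$

Hence $\mathbb E[\theta(L-\beta)]=\Phi(r,P)$, as required.

*Step 2: decision rules.* Fix $r\ge s$, a vector $(\eta,\zeta)\in\mathcal U$ and a random $\theta\in\Theta$. Let $P$ be the law of $(\eta,\theta)$, and put $\psi_i=\phi_{r_i}'(t_i)\in[0,1]$. For both choices $q=\psi_i$ and $q=(t_i+r_i)/(2r_i)$, and for every real $y$,

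$$(t_i+y)^+\le\phi_{r_i}(t_i)+r_i(q-\psi_i)^2+qy+\frac{y^2}{4r_i}.\tag{7}$$

For the first choice, use that $\phi_{r_i}$ dominates the positive part and has a $1/(2r_i)$-Lipschitz derivative. For the second, the right side equals $(t_i+y+r_i)^2/(4r_i)$.

We choose between the two rules cell by cell. Multiscale partitions adapted to hyperplanes have been used similarly in the approximation of zonoids [13]. Implied constants below depend only on $k$ and $\gamma$.

Give each hyperplane $\{t_i=\pm r_i\}$ the weight $w_i/\sum_{i'}w_{i'}+w_i^2/\|w\|^2$. For every integer $l\ge0$, the cube $\mathcal C_l=[-8^l,8^l]^k$ has a partition into $O((l+1)2^{lk})$ cells with two properties.

- The cell containing $\eta$ has diameter $O(2^{-l}(1+\|\eta\|))$.
- The hyperplanes crossing any one cell have total weight $O(2^{-l})$.

To construct it, treat each $a=0,\dots,3l$ separately. Add the axis-parallel hyperplanes that divide $[-2^a,2^a]^k$ into cubes of side $2^{a-l}$, with equal weights summing to one. Apply the cutting lemma with $R=2^l$. Each resulting set is crossed by $O(1)$ added hyperplanes. Intersect these sets with the shell $2^{a-1}<\|\eta\|_\infty\le2^a$, or with the whole cube when $a=0$.

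On a cell, define $q_i^l=0$ if $t_i\le-r_i$ throughout the cell, and $q_i^l=1$ if $t_i\ge r_i$ throughout the cell. On all other cells let $q_i^l=(t_i+r_i)/(2r_i)$. Outside $\mathcal C_l$ let $q_i^l=0$.

Within a cell, $q_i^l\ne\psi_i$ only if one of the two hyperplanes of product $i$ crosses the cell. In that case $|q_i^l-\psi_i|$ is at most $\|f_i\|/(2r_i)$ times the diameter. Since $\|f_i\|\le\gamma s_i\le\gamma r_i$ and $\mathbb P(\eta\notin\mathcal C_l)\le k\,64^{-l}$, we obtain

$$\sum_ih_ir_i\,\mathbb E\big[(q_i^l-\psi_i)^2\mathbf 1_{\mathcal C_l}(\eta)\big]=O(8^{-l})\sum_iw_i,\qquad\sum_iw_i^2\,\mathbb E(q_i^l-\psi_i)^2=O(8^{-l})\|w\|^2.\tag{8}$$

*Step 3: the upper bound.* Apply (7) with $y=s_i\zeta_i$, using $q=q_i^l$ on $\mathcal C_l$ and $q=\psi_i$ outside it. The terms $w_i\theta\psi_i\zeta_i$ outside $\mathcal C_l$ contribute $O(8^{-l})\sum_iw_i$ by the Cauchy–Schwarz inequality. The linear part of the loss contributes $\mathbb E[\theta\sum_i(g_i-v_i)s_i\zeta_i]\le\|w\|$. With (8), this gives

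$$\mathbb E[\theta(L-\beta)]\le\Phi(r,P)+O(8^{-l})\sum_iw_i+\|w\|+\sum_iw_i\,\mathbb E[\theta q_i^l\zeta_i].$$

Write $q_i^l=\sum_{j=0}^l(q_i^j-q_i^{j-1})$, where $q_i^{-1}=0$. Each $q_i^j$ is affine on the cells of level $j$. For fixed $j$, the variables $\theta(q_i^j-q_i^{j-1})$ therefore span a space of dimension $O((j+1)2^{jk})$. Apply Lemma 2.2 and (8) at each level. Taking the supremum over $(\eta,\zeta,\theta)$ and the infimum over $r$ yields

$$W-H=O(S)\Big(8^{-l}+\bar n^{-1/2}\sum_{j=0}^l\sqrt{j+1}\;2^{j(k-3)/2}\Big).$$

For $k\le2$, let $l\to\infty$. For $k\ge3$, choose $2^l$ within a factor of two of $\bar n^{1/(k+3)}$. □

By (3), the same error estimate, weighted over the modes, holds for $J(x)$ uniformly in $x$.

*Example 4.1* Consider equally many bright and pastel garments with $h_i=\sigma_i=1$, a common $\alpha$ and large means. Let $m=1$ and $\lambda=0$. One trend gives the two groups the loadings $f_i=\pm\sqrt\omega$, and $s_i=\sqrt{1-\omega}$, where $\omega<1$. Put $q=\omega/(2-\omega)$ and assume that $q\ge2\alpha$. We claim that

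$$\frac{J^*-J_0}{n}=\sqrt{\alpha(1-\omega/2)}+O(n^{-1/2}).$$

For the upper bound, take $r_i=r$ and $x_i=\mu_i+r$. Since $\phi_r(y-r)\le(y^+)^2/(4r)$, formula (6) gives at most $\alpha r+(1-\omega/2)/(4r)$ per product. Choose $r=\frac12\sqrt{(1-\omega/2)/\alpha}$ and apply Theorem 4.1.

For the lower bound, use three popularity states. Let $\eta=\pm\sqrt{q/(2\alpha)}$ with probability $\alpha/q$ each, and let $\eta=0$ otherwise. Given $\eta$, let the $z_i$ be independent Bernoulli variables with mean $q\mathbf 1\{f_i\eta>0\}$. Put $\zeta_i=(z_i-\mathbb E[z_i\mid\eta])/\sqrt{\alpha(1-q)}$. For any order, the bracket in (1) has expectation at least

$$\mathbb E[(z_i-\alpha)(\xi_i-x_i)]=\sqrt{\omega\alpha q/2}+\sqrt{(1-\omega)\alpha(1-q)}=\sqrt{\alpha(1-\omega/2)}.$$

The separable quadratic rules of [7] reduce here to Scarf's bounds and give $\sqrt{\alpha(1-\alpha)}$ per product. Expanding $o(n)$ products does not change this limit. For $\alpha=0.05$ and $\omega=0.9$, these rules overstate the limiting cost of uncertainty by 31%.

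## 5 Complexity analysis

We now show that the dependence on $\delta$ in Sect. 3 cannot be made polynomial. The reduction uses the link between graph problems and prescribed Bernoulli correlations, which is familiar from the study of correlation polytopes [16]. Our task is to generate the required constraints with only five factors.

For an integrable random variable $U$, put

$$R_\alpha(U)=\min_x\mathbb E[(U-x)^+-\alpha(U-x)]=\max\{\operatorname{Cov}(z,U):z\in\{0,1\},\ \mathbb Ez=\alpha\}.$$

This functional is invariant under shifts and is 1-Lipschitz in $L^1$.

Let $m=1$, $\lambda=0$ and $\rho=\infty$. Suppose that $\mu_i\ge\sigma_i/\sqrt{1-\alpha_i}$ for all $i$. Then the minimizing quantiles are nonnegative, and Lemma 2.1 and the minimax theorem give

$$J^*-J_0=\sup_{u\in\mathcal U}\sum_ih_iR_{\alpha_i}((Au)_i).\tag{9}$$

Any $h_i>0$ and $\alpha_i\in(0,1)$ are realized by the prices $g_i=b_i=0$, $v_i=h_i$ and $c_i=\alpha_ih_i$.

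Take a graph with $q$ vertices. Index the pairs (vertex, color), for three colors, by $1,\dots,3q$, and add an index $0$. Two pairs *conflict* if they have the same vertex, or adjacent vertices and the same color. Put

$$N=3q+1,\qquad\alpha=\frac1{4N},\qquad P_{ij}(t)=(t-i)^2(t-j)^2 .$$

Let $M_2\ge20$ be an integer to be chosen later. Define a random polynomial $Y$, identified with its coefficient vector in $\mathbb Z^5$, by the following table.

| Value of $Y$ | Probability of each value |
|---|---|
| $0$ | $\alpha^2$ |
| $1-2P_{0i}$, for $i\ge1$ | $2\alpha^2/3$ |
| $1-2P_{ij}$, for conflicting $1\le i<j$ | $\alpha^2$ |
| $-P_{ij}$, for non-conflicting $1\le i<j$ | $\alpha^2$ |
| $-P_{ii}$, for $i\ge1$ | $\alpha$ |
| $1-2P_{00}$ | $\alpha-\alpha^2-2q\alpha^2$ |
| $-1-M_2t^l$, for $l=0,\dots,4$ | $1/M_2$ |
| $-1$ | the remainder, which is at least $1/4$ |

Each $Y(i)$, $0\le i<N$, is an integer, and

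$$\mathbb P(Y(i)>0)\le\alpha\le\mathbb P(Y(i)\ge0),\qquad\mathbb P(Y(0)\ge0)=\alpha.\tag{10}$$

For a random binary vector $z$, say that $z_i$ is *wrong* if $z_i=0$ and $Y(i)>0$, or if $z_i=1$ and $Y(i)<0$. Let $\pi(z)$ be the expected number of wrong coordinates.

**Lemma 5.1** *If the graph is 3-colorable, there is a vector $z$ with $\pi(z)=0$ whose coordinates are uncorrelated and have mean $\alpha$. If it is not, then the correlation matrix $C$ of every $z$ with means $\alpha$ and $\pi(z)\le\alpha^2/(4N^2)$ satisfies*

$$\operatorname{tr}C^{1/2}\le N-\frac1{256N^7}.$$

*Proof* Suppose that the graph is colorable. We may choose $z_i$ freely wherever $Y(i)=0$. On $\{Y=0\}$, set $z_0=1$ and let the other coordinates encode a proper coloring with randomly permuted colors. Then $\mathbb Ez_iz_j=\alpha^2$ for all conflicting pairs and for all pairs containing $0$.

For any other pair, set both coordinates to one on a suitable part of $\{Y=-P_{ij}\}$, so that again $\mathbb Ez_iz_j=\alpha^2$. So far each coordinate $i\ge1$ has mean at most $N\alpha^2\le\alpha$. Use $\{Y=-P_{ii}\}$ to raise this mean to $\alpha$.

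Now suppose that the graph is not colorable. Then every binary vector satisfies

$$\sum_{i\ge1}z_i-\sum_{\text{conflicts}}z_iz_j\le q-1 ,$$

because deleting one member of each conflict leaves a proper partial coloring.

Obtain $z'$ from $z$ by correcting the wrong coordinates and setting $z_0'=1$ on $\{Y=0\}$. By (10), the events $\{z_0=0,Y(0)\ge0\}$ and $\{z_0=1,Y(0)<0\}$ have equal probability. Hence $\mathbb P(z'\ne z)\le2\pi(z)$. The table gives

$$\sum_{i\ge1}(\mathbb Ez_0'z_i'-\alpha^2)-\sum_{\text{conflicts}}(\mathbb Ez_i'z_j'-\alpha^2)=\alpha^2\,\mathbb E\Big[\sum_{i\ge1}z_i'-\sum_{\text{conflicts}}z_i'z_j'-q\ \Big|\ Y=0\Big]\le-\alpha^2 .$$

The left side has at most $N^2$ terms. For $z$ in place of $z'$, it is therefore at most $-\alpha^2/2$. Some off-diagonal entry of $C$ thus has modulus at least $\alpha/(2N^2)=1/(8N^3)$. The eigenvalues $\lambda_j(C)$ are nonnegative and sum to $N$, so

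$$N-\operatorname{tr}C^{1/2}=\frac12\sum_j\big(\sqrt{\lambda_j(C)}-1\big)^2\ge\frac{\|C-I\|_F^2}{8N}\ge\frac1{256N^7}.\qquad\square$$

The next lemma shows that additional products can force the factors to follow the law of $Y$. Let $\bar y$ be an integer bounding the absolute values of the coordinates of $Y$.

**Lemma 5.2** *One can construct polynomially many triples $(a_\iota,h_\iota,\alpha_\iota)$ and a number $V_1$ such that $V(X)=\sum_\iota h_\iota R_{\alpha_\iota}(a_\iota^\top X)$ has the following properties. First, $V(Y)=V_1$. Second, every $X$ with $\mathbb EX=\mathbb EY$ and $\operatorname{Cov}X\preceq\operatorname{Cov}Y$ can be coupled with a copy $Y'$ of $Y$ so that*

$$V(X)\le V_1-(\mathbb E\|X-Y'\|)^2/C_1 ,$$

*where $C_1$ is a polynomial in $\bar y$.*

*Proof* Use six vectors $a$: the standard basis vectors and $a^*=(1,2\bar y+1,\dots,(2\bar y+1)^4)$. For each of them, list the values $y_1<y_2<\cdots$ of $a^\top Y$. For consecutive values, include the triple

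$$\big(a,\ y_{j+1}-y_j,\ \mathbb P(a^\top Y>y_j)\big).$$

The terms belonging to $a$ sum to the covariance of $a^\top X$ and $a^\top Y$ under the comonotone coupling. This covariance is at most $\operatorname{Var}(a^\top Y)-d_a^2/2$, where $d_a$ is the 2-Wasserstein distance between the two laws. Put $V_1=\sum_a\operatorname{Var}(a^\top Y)$ and $d=\max_ad_a$. Then $V(Y)=V_1$ and $V(X)\le V_1-d^2/2$.

Round $X$ to a nearest point $\hat X$ of $\mathbb Z^5\cap[-\bar y,\bar y]^5$. Then $\mathbb E\|X-\hat X\|^2\le5d^2$. Hence the laws of $a^{*\top}\hat X$ and $a^{*\top}Y$ are at Wasserstein distance at most $(1+\sqrt5\|a^*\|)d$.

The form $a^*$ is injective and integer-valued on this integer box. An optimal coupling therefore lifts to a coupling of $\hat X$ with a copy $Y'$ of $Y$, and

$$\|\hat X-Y'\|\le2\sqrt5\,\bar y\,|a^{*\top}(\hat X-Y')| .$$

Thus $\mathbb E\|X-Y'\|$ is at most $d$ times a polynomial in $\bar y$. □

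**Theorem 5.1** *Suppose that P ≠ NP, and consider instances with $k=5$, $B=1$, $\lambda=0$ and unrestricted supports. No algorithm with running time polynomial in the input length and $1/\delta$ can*

*(i) compute $J^*$ to within $\delta\bar S$, even if $m=1$; or*

*(ii) compute $J^*-J_0$ to within a factor $1+\delta$, even if all $\alpha_i=1/2$, when $m$ is part of the input.*

*Proof* We reduce from 3-colorability. Put

$$\sigma_0=\sqrt{\alpha(1-\alpha)},\qquad\Delta=\frac{\sigma_0}{256N^7},\qquad M_1=\frac{4N^3}{\alpha^2}.$$

The last two rows of the table imply $\operatorname{Cov}Y\succeq(M_2/4)I$. Define the random polynomial $X=\mathbb EY+(\operatorname{Cov}Y)^{1/2}\eta$. The instance has two kinds of products, whose demands we specify up to large additive constants.

- For $i=0,\dots,N-1$, a *main product* has demand $M_1X(i)+\zeta_i$ and parameters $h_i=1$, $\alpha_i=\alpha$.
- For each triple of Lemma 5.2, an *anchor product* has demand $a_\iota^\top X$ and parameters $M_3h_\iota$, $\alpha_\iota$. The integer $M_3$ is chosen below.

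Let

$$V_0=M_1\sum_iR_\alpha(Y(i))+N\sigma_0 .$$

By (10), $R_\alpha(Y(i))=\mathbb EY(i)^+-\alpha\mathbb EY(i)$.

*Colorable graphs.* Take $X=Y$, and take $z$ from Lemma 5.1. Put $\zeta^*_i=(z_i-\alpha)/\sigma_0$ and $\zeta=\zeta^*-\mathbb E[\zeta^*\eta^\top]\eta$. Then $(\eta,\zeta)$ is admissible, and

$$\operatorname{Cov}(z_i,\zeta_i)=\sigma_0\big(1-\|\mathbb E\zeta_i^*\eta\|^2\big),\qquad\|\mathbb E\zeta_i^*\eta\|\le\frac{2\,\mathbb E\|Y\|}{\sigma_0\sqrt{M_2}}.$$

The expectation $\mathbb E\|Y\|$ is bounded by a polynomial in $N$ that does not depend on $M_2$. For a polynomially large $M_2$, the right side of (9) is therefore at least $M_3V_1+V_0-\Delta/4$.

*Non-colorable graphs.* Let $(\eta,\zeta)$ be admissible, and couple $X$ with $Y'$ as in Lemma 5.2. Let $z$ be any binary vector with means $\alpha$ and correlation matrix $C$. Define $\pi(z)$ with respect to $Y'$.

Each wrong coordinate lowers $z_iY'(i)$ by at least one relative to $Y'(i)^+$. Diagonalizing $C$ and using $\mathbb E\zeta\zeta^\top\preceq I$ gives $\sum_i\operatorname{Cov}(z_i,\zeta_i)\le\sigma_0\operatorname{tr}C^{1/2}$. Hence

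$$\sum_i\operatorname{Cov}(z_i,M_1Y'(i)+\zeta_i)\le V_0-M_1\pi(z)-\sigma_0(N-\operatorname{tr}C^{1/2})\le V_0-\Delta .$$

The last step follows from Lemma 5.1 if $\pi(z)\le\alpha^2/(4N^2)$. Otherwise it follows from $M_1\pi(z)\ge N$.

Put $e=\mathbb E\|X-Y'\|$. Returning from $Y'$ to $X$ changes the contribution of the main products by at most $C_2e$, where $C_2$ is polynomial in $N$. The objective in (9) is thus at most

$$M_3V_1+V_0-\Delta+C_2e-M_3e^2/C_1 .$$

For a polynomially large $M_3$, this is at most $M_3V_1+V_0-3\Delta/4$.

*Conclusion.* The two cases are separated by $\Delta/2$, which is inverse polynomial in $N$, and all data are polynomially bounded. A perturbation of $A$ changes (9) by at most the $h$-weighted sum of the norms of the row perturbations. We may therefore round the loadings to rationals and give the anchor products small positive noise, while retaining a gap of $\Delta/4$. This proves (i).

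For (ii), let $Q$ be a common denominator of all the $\alpha_i$ above, including those of the anchors. It can be taken polynomial in $N$. Give the constructed mode probability $1/2$, and add $Q$ deterministic modes of probability $1/(2Q)$ each. Product $i$ has demand $\mu_i+D$ in $(1-\alpha_i)Q$ of them and $\mu_i-D$ in the rest. Here $D$ is polynomially large and $\mu_i\ge D$. Now change all critical ratios to $1/2$, keeping the $h_i$.

For $|x_i-\mu_i|\le D$, the expected mismatch cost of product $i$ in the new instance is

$$\frac{h_i}2\,\mathbb E\big[(\xi_i-x_i)^+-\alpha_i(\xi_i-x_i)\big]+\frac{h_iD}4 ,$$

where the expectation refers to the original mode. Outside this interval, the cost is at least this expression. If $D$ is large enough, the interval contains all the minimizing quantiles.

The new cost of uncertainty is therefore half the old one plus a known, polynomially bounded constant. Giving the added modes small positive variances preserves an inverse-polynomial gap. This proves (ii). □

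## 6 Appendix: Sharpness of the convergence exponent

We prove the last statement of Theorem 4.1. Take $\Theta=\{1\}$ and $h_i=1$. The affine part of the loss contributes equally to $W$ and $H$, so we omit it. All constants depend only on $k$.

*The instance.* Let $N$ be a large integer. Let $Y\in\mathbb R^k$ have independent coordinates, each the difference of two independent uniform variables on $\{0,\frac1{4N},\dots,\frac{4N-1}{4N}\}$. Let $X$ equal $Y$, $0$, $2ke_1$ or $-2ke_1$, each with probability $1/4$, where $e_1$ is the first basis vector. Put

$$\eta^*=(\operatorname{Cov}X)^{-1/2}X,\qquad r=2k,\qquad\mathcal T=\tfrac1{4N^2}\mathbb Z\cap[-k,k).$$

Consider the directions $a=(1,a_2,\dots,a_k)$ with $a_l\in\{1/N,2/N,\dots,1\}$. For each direction, each $\tau\in\mathcal T$ and each sign, include $N^2$ products with

$$t_i(\eta^*)=a^\top X-\tau\pm r,\qquad s_i^2=\mathbb E(r^2-t_i(\eta^*)^2)^+ .$$

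This determines $f_i$ and $\mu_i-x_i$. There are $n=16kN^{k+3}$ products. The atoms $\pm2ke_1$ show that $3k^2/4\le s_i^2\le r^2$, and the loadings are bounded. Thus $\gamma$ is a constant, and both $S$ and $\bar n$ are of order $n$.

*An upper bound on $H$.* For all real $y$,

$$\phi_r(y-r)+\phi_r(y+r)\le\frac{(y+2r)^2}{4r},$$

with equality for $|y|\le2r$. Since $|a^\top X-\tau|\le2r$, the vector $\eta^*$ attains the supremum in (6) when all radii equal $r$. Writing $t_i=t_i(\eta^*)$, we obtain

$$H\le\sum_i\Big(\frac{s_i^2}{4r}+\mathbb E\phi_r(t_i)\Big).\tag{11}$$

*A lower bound on $W$.* Put $q_i=\phi_r'(t_i)$. Up to an affine function of $X$, this equals $\pm(a^\top X-\tau)^+/(2r)$. Given $X$, let the $z_i$ be independent Bernoulli variables with means $q_i$.

Let $\Pi$ project onto the orthogonal complement of the affine functions of $X$. The vector $Z=(s_i\Pi z_i)_i$ has covariance matrix $D+Q$. Here $Q$ is the Gram matrix of the variables $s_i\Pi q_i$, and $D$ is diagonal with

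$$D_{ii}=s_i^2\,\mathbb Eq_i(1-q_i)=\frac{s_i^4}{4r^2}\le r^2 .$$

With $\zeta=(D+Q)^{-1/2}Z$, the vector $(\eta^*,\zeta)$ belongs to $\mathcal U$. Therefore

$$W\ge\sum_i\mathbb E[z_i(t_i+s_i\zeta_i)]=\sum_i\mathbb Eq_it_i+\operatorname{tr}(D+Q)^{1/2}.$$

Since $q_it_i=\phi_r(t_i)-(r^2-t_i^2)^+/(4r)$, the right side of (11) equals $\sum_i\mathbb Eq_it_i+\operatorname{tr}D^{1/2}$. The inverse square root is operator decreasing, so

$$W-H\ge\frac12\int_0^1\operatorname{tr}\big[(D+yQ)^{-1/2}Q\big]\,dy\ge\sum_j\Big(\sqrt{r^2+\lambda_j(Q)}-r\Big).\tag{12}$$

*The trace of $Q$.* On the atoms $-2ke_1,0,2ke_1$, the function $(a^\top X-\tau)^+$ has second difference $2k-|\tau|\ge k$. Hence $\operatorname{tr}Q\ge cn$. The summand in (12) is concave in the eigenvalue and vanishes at zero, so it is subadditive. This gives $W-H\ge c'\sqrt n$.

*Many large eigenvalues.* Consider the $N^k$ functions

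$$\chi_{a,j}=\exp(2\pi\mathrm i\,j\,a^\top Y),\qquad N<j\le2N .$$

For $0<|\omega|\le2N$, each coordinate of $Y$ satisfies

$$\mathbb Ee^{2\pi\mathrm i\omega Y_l}=\Big(\frac{\sin\pi\omega}{4N\sin(\pi\omega/(4N))}\Big)^2\le\frac1{4\omega^2}.$$

The first coordinate makes functions with different $j$ orthogonal. For fixed $j$, the Gram matrix is a tensor product of $k-1$ matrices. Each has unit diagonal and off-diagonal row sums at most $2\sum_{d\ge1}1/(4d^2)=\pi^2/12<1$. Consequently, every combination $\chi=\sum\kappa_{a,j}\chi_{a,j}$ satisfies

$$\mathbb E|\chi|^2\ge c\|\kappa\|^2.\tag{13}$$

The variable $a^\top Y$ takes values in $\mathcal T$. On this grid, taking second differences shows that $e^{2\pi\mathrm ijt}$ equals an affine function plus

$$\beta_j\sum_{\tau\in\mathcal T}e^{2\pi\mathrm ij\tau}(t-\tau)^+,\qquad\beta_j=4N^2\Big(2\cos\frac{2\pi j}{4N^2}-2\Big),\qquad|\beta_j|\le4\pi^2 .$$

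The vectors $(e^{2\pi\mathrm ij\tau})_{\tau\in\mathcal T}$ are mutually orthogonal and have squared norm $8kN^2$. Divide each coefficient equally among the $N^2$ corresponding products of one sign. This gives a linear map $\kappa\mapsto y\in\mathbb C^n$ with $\|y\|\le C\|\kappa\|$. On the mixture component $X=Y$, the function $\sum_iy_is_iq_i$ equals $\chi$ plus an affine function.

Restrict $\kappa$ to the subspace on which $\chi$ is orthogonal to the affine functions of $Y$. Its codimension is at most $k+1$. On this subspace, (13) gives

$$y^*Qy\ge\tfrac14\mathbb E|\chi|^2\ge\tfrac c4\|\kappa\|^2\ge c''\|y\|^2 .$$

In particular, the map $\kappa\mapsto y$ is injective there. Hence $Q$ has at least $N^k-k-1$ eigenvalues of size at least $c''$. By (12), $W-H$ is at least a constant times $N^k$, which is of order $n^{k/(k+3)}$. Together with the bound $c'\sqrt n$, this proves the claim. □
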